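\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Damp-then-optimize: The best pointwise feedback for preconditioning the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedback transformation changes the condition number of an optimal control problem without changing its solution. We ask how much a feedback that acts on each point separately can achieve when the displacement of a wave is tracked. We consider distributed control and observation on a fixed bounded domain and horizon, and let the regularization parameter $\alpha$ tend to zero. The best combination of proportional and viscous feedback leaves a condition number of order $\alpha^{-1/2}$. With memory, the optimum over all causal, time-invariant and spatially homogeneous laws is asymptotic to $0.0576\ldots\cdot\log^2(1/\alpha)$. Space-dependent time-invariant laws cannot improve this order, and neither can homogeneous time-varying laws of gain $O(\alpha^{-1/2})$. One explicit law with logarithmically many memory variables achieves a squared-logarithmic bound for every undamped second-order system with bounded, collocated control and observation.
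\end{abstract}

\maketitle

\section{Introduction}
Steering a vibrating system along a prescribed displacement is a basic task in PDE-constrained optimization. It leads to the optimal control problem
\begin{equation}\label{eq:OCP}
\min\ \frac12\|y-y_{\mathrm{ref}}\|^2_{L^2(0,T;U)}+\frac\alpha2\|u\|^2_{L^2(0,T;U)}
\quad\text{s.t.}\quad \ddot x+Ax=Bu,\quad y=B^*x,
\end{equation}
with given initial data, where
\begin{enumerate}[label=(\roman*)]
\item $H$ and $U$ are real Hilbert spaces and $A$ is self-adjoint and nonnegative on $H$,
\item $B\in L(U,H)$ satisfies $\|B\|\le1$,
\item $y_{\mathrm{ref}}$ is a reference output and $\alpha>0$ is a regularization parameter.
\end{enumerate}
Our main example, called the \emph{wave problem}, has $H=U=L^2(\Omega)$, $B=I$ and $A=-\Delta$ with Dirichlet conditions on a bounded domain $\Omega\subset\mathbb R^n$.

Preuster, Schiela, Schaller and Stoll \cite{PSSS} proposed to precondition optimal control problems by substituting a feedback,
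\begin{equation}\label{eq:feedback}
u=v-\F y,
\end{equation}
and optimizing over $v$. The reduced Hessian is then the form $v\mapsto\|y\|^2+\alpha\|u\|^2$, evaluated for zero initial data. Its condition number $\kappa(\F)$ relative to $\|v\|^2$ governs both the condensed and the projected conjugate gradient method \cite[Section 3]{PSSS}.

In the wave example of \cite{PSSS} the velocity is among the observed quantities, and the feedback contains friction. Velocity is a favorable output. If $y=B^*\dot x$, then $\langle u,y\rangle$ is the final energy and hence nonnegative, so that $\F=\alpha^{-1/2}I$ gives $\kappa\le2$. For the displacement there is no such sign. Friction is then not even admissible in \cite[Assumption 3.2]{PSSS}, which requires the feedback to be bounded by the observation. The Riccati state feedback always gives $\kappa=1$, but it couples all points of $\Omega$ and is as hard to find as the solution. This raises the question of the present work:
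\begin{center}
\emph{How small can a pointwise feedback make $\kappa$ in \eqref{eq:OCP}, and which law achieves this?}
\end{center}

We call $\F$ a \emph{time-invariant pointwise law} if
\begin{equation}\label{eq:law}
(\F y)(t,\xi)=\int_{[0,t]}\dot y(t-\tau,\xi)\,\mu_\xi(\mathrm d\tau),\qquad \xi\in\Omega,
\end{equation}
for a measurable family of real measures $\mu_\xi$ of uniformly bounded variation. The law is \emph{homogeneous} if $\mu_\xi$ does not depend on $\xi$. This includes proportional and viscous terms, delays, fractional damping and filters of any order. No sign or size is prescribed.

A formal computation explains the guiding idea. For an eigenvalue $\lambda$ of $A$ and a frequency $\omega$, a law with symbol $k$ turns the Hessian into a multiple of
\[
\frac{(\lambda-\omega^2)^2+\alpha^{-1}}{|\lambda-\omega^2+k(i\omega)|^2}.
\]
This equals one for $k(i\omega)=i\alpha^{-1/2}\operatorname{sign}\omega$. That law is ideal \emph{hysteretic damping}, which is well known to violate causality \cite{Crandall}. We determine what causality costs. Set
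\[
R=T\alpha^{-1/4},\qquad L=\log R,\qquad c_*=\min_{\theta>0}\frac{\cosh\theta}{\theta}=1.5088\ldots.
\]
Table~\ref{tab} collects the results for the wave problem. Its second row is the main one and reads
\[
\inf_{\F}\kappa(\F)\sim\Big(\frac{c_*}{2\pi}\Big)^2\log^2\frac1\alpha\qquad(\alpha\to0).
\]
In addition, Theorem~\ref{thm:explicit} gives an explicit law with $\kappa\le16(L+5)^2$ for every problem \eqref{eq:OCP} with $R>1$. This law does not depend on $A$ or $B$.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\hline
Class of pointwise laws & Infimum of $\kappa$ & Reference\\
\hline
$k_0y+k_1\dot y$ with constants $k_0,k_1$ & $\asymp R^2$ & Prop.~\ref{prop:PD}\\
homogeneous, time-invariant & $\sim(2c_*/\pi)^2L^2$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
space-dependent, time-invariant & $\asymp L^2$ & Thms.~\ref{thm:explicit}, \ref{thm:space}\\
homogeneous, time-varying, gain $\le\alpha^{-1/2}$ & $\asymp L^2$ & Thm.~\ref{thm:explicit}, Cor.~\ref{cor}\\
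\hline
\end{tabular}
\medskip
\caption{Optimal condition numbers for the wave problem, $\Omega$ and $T$ fixed, $\alpha\to0$.}\label{tab}
\end{table}

Shifting the state operator by $\alpha^{-1/2}$ is the matching strategy of Pearson and Wathen \cite{PW}, which Liu and Pearson \cite{LP} carried over to an implicit discretization of the wave problem. In function space this shift is a proportional feedback and belongs to the first row of the table. Other robust solvers use space-time problems of higher order \cite{BSZ} or fast transforms in time \cite{WL,HDS}. They are not pointwise feedbacks, and our lower bounds do not concern them.

Several ingredients are classical. The logarithmic model of hysteretic damping is due to Biot \cite{Biot}, and its realization by relaxation mechanisms is standard in seismology \cite{LAK}. Proposition~\ref{prop:freq} exploits the negative imaginary property of collocated systems \cite{PL}. The lower bounds rest on the Kramers--Kronig principle and on exponential weights in the manner of Combes and Thomas \cite{CT}. To our knowledge, the use of hysteretic damping as a preconditioner, the optimal law and the lower bounds are new. The analysis is in continuous time, and we report no numerical experiments.

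\section{Condition number of the transformed problem}
This section fixes the notation, gives an estimate for upper bounds, and settles the case without memory.

\subsection{Scaling and notation}
Substitute $t=\alpha^{1/4}t'$ and $x=\alpha^{1/2}x'$, and in the wave problem also $\xi=\alpha^{1/4}\xi'$. This gives a problem of the same type with $\alpha=1$ and horizon $R$, and leaves $\kappa$ unchanged. All proofs use these units. We write $\jb z=(1+|z|^2)^{1/2}$, $s=\rho+i\omega$ and $e_s(t)=e^{st}$, and we complexify all spaces.

A \emph{trajectory} is a triple $(y,u,v)$ satisfying \eqref{eq:feedback} and the state equation with zero initial data. The maps $u\mapsto y$ and $u\mapsto\dot y$ are Volterra operators with bounded kernels, so each $v$ determines exactly one trajectory. Let $m$ and $M$ be the best constants in
\begin{equation}\label{eq:mM}
m\|(y,u)\|\le\|v\|\le M\|(y,u)\|.
\end{equation}
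Then $\sqrt\kappa=M/m$. For $u$ supported in $[R-\varepsilon,R]$ we have $\|y\|+\|\dot y\|=O(\varepsilon)\|u\|$, whence $m\le1\le M$. As in \cite{PSSS}, $\sigma$ denotes the norm of $v\mapsto y$.

For the wave problem, $R$ is always taken large. The constants $C$ and the $O$-terms depend only on $n$ and on a lower bound for the ratio of the inradius of $\Omega$ to $T$. They never depend on $\F$. We fix $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$, obtained by dilating a fixed bump function by the factor $R$. Then
\begin{equation}\label{eq:gap}
\dist(\omega^2,\operatorname{spec}A)\le\frac{\|(A-\omega^2)(\phi e^{i\omega\xi_1})\|}{\|\phi\|}\le C\Big(\frac{|\omega|}R+\frac1{R^2}\Big).
\end{equation}
We also fix a real $\psi\in C_c^\infty(0,\frac12)$ with integral one and put $\psi_R(t)=R^{-1}\psi(t/R)$.

\subsection{An estimate in the frequency domain}
Convolution with a finite real measure on $[0,\infty)$ is a homogeneous law. Its \emph{symbol} is the Laplace transform of the measure. Let
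\[
Z(s)=\{\beta s^2+\lambda:\ \beta\ge1,\ \lambda\ge0\},
\]
where only $\beta=1$ is admitted if $B=I$.

\begin{proposition}\label{prop:freq}
Let $\F$ be such a convolution, with symbol $k$ and $|k|\le\delta$ on $\re s\ge0$. Let $\eta>0$ and suppose that $d(s)=\dist(-k(s),Z(s))\ge d_0>0$ for $\re s\ge\eta$. Then
\[
\sigma\le\frac{e^{\eta R}}{d_0},\qquad
\sqrt\kappa\le e^{\eta R}\jb\delta\Big(1+\sup_{\re s\ge\eta}\frac{\jb{k(s)}}{d(s)}\Big).
\]
\end{proposition}
\begin{proof}
Fix $s$ with $\re s\ge\eta$ and let $G(s)=B^*(s^2+A)^{-1}B$. For $u\in U$ put $x=(s^2+A)^{-1}Bu$, $y=B^*x$ and $v=u+k(s)y$. Since $\|y\|\le\|x\|$,
\[
\langle u,y\rangle=s^2\|x\|^2+\langle Ax,x\rangle\in\|y\|^2Z(s)\qquad\text{if }y\ne0 .
\]
Hence $d(s)\|y\|\le\|v\|$ and $\|(y,u)\|\le\|v\|+\jb{k(s)}\|y\|$. Thus $I+k(s)G(s)$ is bounded below. So is its adjoint, which is its value at $\bar s$, and therefore it has a bounded holomorphic inverse. Plancherel's theorem transfers both estimates to the norm with weight $e^{-\eta t}$ on $(0,\infty)$. Removing the weight on $(0,R)$ costs a factor $e^{\eta R}$. This bounds $\sigma$ and $1/m$. Finally, $\|v\|\le\|u\|+\delta\|y\|$ for every trajectory, so $M\le\jb\delta$.
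\end{proof}
By symmetry, it suffices to estimate $d(s)$ for $\omega\ge0$.

\subsection{Illustrative example: feedbacks without memory}
The next result shows that adding friction to the matching shift does not improve the order of $\kappa$.

\begin{proposition}\label{prop:PD}
For the wave problem, the infimum of $\kappa$ over the laws $\F y=k_0y+k_1\dot y$, $k_0,k_1\in\mathbb R$, is of order $R^2$.
\end{proposition}
\begin{proof}
For the upper bound take $k\equiv1$ and $\eta=1/R$. If $z\in Z(s)$ and $\re z<-\frac12$, then $\omega^2>\frac12$ and $|\im z|\ge\sqrt2/R$. So Proposition~\ref{prop:freq} gives $\kappa\le CR^2$.

For the lower bound let $Af=\lambda f$ and $y=\psi_Re_{i\omega}f$ with $\omega\ge0$. Then
\[
\|u-(\lambda-\omega^2)y\|\le CR^{-1}(1+\omega)\|y\|,\qquad\|\dot y-i\omega y\|\le CR^{-1}\|y\|.
\]
Letting $\omega^2=\lambda\to\infty$ in the upper inequality of \eqref{eq:mM} yields $|k_1|\le CM/R$. Next, by \eqref{eq:gap} there is an eigenvalue $\lambda\in[\jb{k_0},3\jb{k_0}]$. Choose $\omega^2=\lambda+k_0$. Then $\|v\|\le CMR^{-1}\jb{k_0}\|y\|$ and $\|(y,u)\|\ge\frac12\jb{k_0}\|y\|$. Thus $m\le CM/R$.
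\end{proof}

\section{Feedbacks with memory}
We now distribute the damping evenly over a logarithmic range of frequencies. For $\rho\ge0$, $\omega>0$ and $0<\nu_-<\nu_+$ we will use
\begin{equation}\label{eq:arctan}
\frac\pi2\ \ge\ \im\int_{\nu_-}^{\nu_+}\frac{s}{s+\nu}\frac{\mathrm d\nu}\nu
=\arctan\frac{\rho+\nu_+}\omega-\arctan\frac{\rho+\nu_-}\omega
\ \ge\ \frac\pi2-\frac{\omega}{\nu_+}-\frac{\rho+\nu_-}\omega .
\end{equation}

\subsection{Collocated systems}
Let $q=\lceil L\rceil+2$ and $\nu_j=e^{2j-q-1}$ for $j=1,\dots,q$. In the original units, define
\begin{equation}\label{eq:explicit}
\F y=\frac1{\sqrt\alpha}\Big(y-\frac1{q+2}\sum_{j=1}^qw_j\Big),\qquad
\alpha^{1/4}\dot w_j=\nu_j(y-w_j),\quad w_j(0)=0 .
\end{equation}
This is the matching shift, corrected by low-pass filtered copies of the output.

\begin{theorem}\label{thm:explicit}
For every problem \eqref{eq:OCP} with $R>1$, the law \eqref{eq:explicit} satisfies, in the original units,
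\[
\|\F\|\le\alpha^{-1/2},\qquad\sigma\le2\sqrt\alpha\,(L+5),\qquad\kappa\le16(L+5)^2 .
\]
\end{theorem}
\begin{proof}
With $\varepsilon=\frac2{5(q+2)}$, the scaled symbol is
\[
k(s)=\varepsilon\Big(5+\frac52\sum_{j=1}^q\frac s{s+\nu_j}\Big).
\]
Hence $|k|\le1$ and $\re k\ge5\varepsilon$ on $\re s\ge0$. Put $\eta=e^{-q}$ and let $\rho\ge\eta$, $\omega>0$. The function
\[
g(\ell)=\im\frac s{s+e^\ell}=\frac{\omega}{e^\ell+2\rho+|s|^2e^{-\ell}}
\]
is log-concave and satisfies $|g'/g|\le1$. Its integral over an interval of length two is therefore at most $2\sinh1<\frac52$ times its value at the midpoint. Summing over the midpoints $\log\nu_j$ and using \eqref{eq:arctan} with $\nu_\pm=e^{\pm q}$, we get
\[
\im k(s)\ge\varepsilon\Big(\frac\pi2-\eta\omega-\frac{2\rho}\omega\Big).
\]
Let $z=\beta s^2+\lambda\in Z(s)$. If $\re z\ge-3\varepsilon$, which includes the case $\omega=0$, then $\re(z+k)\ge2\varepsilon$. Otherwise $\beta\omega^2>3\varepsilon$, and
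\[
\im z=2\beta\rho\omega\ge\rho\omega+\frac{3\varepsilon\rho}\omega\ge\varepsilon\Big(\eta\omega+\frac{2\rho}\omega\Big).
\]
In both cases $|z+k|\ge\pi\varepsilon/2$. Since $e^{\eta R}\le\exp(e^{-2})<1.15$, Proposition~\ref{prop:freq} gives $\sigma\le2(q+2)$ and $\sqrt\kappa\le1.63+3.67(q+2)$. The claim follows from $5\le q+2\le L+5$.
\end{proof}

Conjugate gradients thus need $O((L+5)\log(1/\mathrm{tol}))$ steps. Each step consists of one forward and one adjoint solve, with $q$ additional scalar ODEs per controlled point. The theorem covers variable coefficients, control and observation on a common measurable subset of $\Omega$, and spatial semi-discretizations with self-adjoint $A\ge0$.

\subsection{Optimization of the condition number}
The real part of a causal hysteretic symbol grows with the frequency, and the best law lets the imaginary part grow along with it. Let $\theta_*=1.1996\ldots$ be the minimizer in the definition of $c_*$, and note that $\cosh\theta_*<2$. In scaled units put $\eta=1/(RL)$ and
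\[
\Lambda(s)=5+\log\frac{1+Ls}{1+\eta s}=5+\int_{1/L}^{1/\eta}\frac s{s+\nu}\frac{\mathrm d\nu}\nu,
\qquad\Lambda_\infty=5+\log\frac L\eta\sim L .
\]

\begin{theorem}\label{thm:upper}
Let $B=I$. As $R\to\infty$, the following hold uniformly in $A$.
\begin{enumerate}[label=(\roman*)]
\item The law with symbol $\sinh(\theta_*\Lambda/\Lambda_\infty)$ satisfies $\sqrt\kappa\le(\frac2\pi c_*+o(1))L$.
\item The law with symbol $\Lambda/\Lambda_\infty$ satisfies $\|\F\|\le1$ and $\sigma\le(\frac2\pi+o(1))L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both symbols are Laplace transforms of finite real measures, because such measures form a Banach algebra. Moreover, $|\Lambda|\le\Lambda_\infty$ and $\re\Lambda\ge5$ on $\re s\ge0$.

(i) Let $\varepsilon=\theta_*/\Lambda_\infty$, $\rho\ge\eta$ and $\omega\ge0$. Write $\varepsilon\Lambda(s)=p+ir$, so that $5\varepsilon\le p\le\theta_*$ and $0\le r\le\pi\varepsilon/2$. Then
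\[
k=\sinh p\cos r+i\cosh p\sin r,\qquad|k|\le\sinh\theta_*,\qquad\jb k=(1+o(1))\cosh p .
\]
We claim that every $z\in Z(s)$ satisfies
\begin{equation}\label{eq:claim}
|z+k|\ge(1-o(1))\tfrac\pi2\varepsilon\cosh p .
\end{equation}
If $\re z\ge-\varepsilon$ or $\im z\ge\pi\varepsilon$, then $|z+k|\ge\pi\varepsilon$ for large $R$, which suffices. Otherwise $\omega^2>\varepsilon$ and $\eta\omega\le\rho\omega<\pi\varepsilon/2$. Now \eqref{eq:arctan} gives
\[
r\ge\varepsilon\Big(\frac\pi2-\eta\omega-\frac1{L\omega}\Big)-\frac{\varepsilon\rho}\omega\ge\varepsilon\Big(\frac\pi2-o(1)\Big)-\rho\omega .
\]
Insert this into $\im(z+k)=2\rho\omega+(1-o(1))\,r\cosh p$. As $\cosh p<2$, we obtain \eqref{eq:claim}. Proposition~\ref{prop:freq} yields $\sqrt\kappa\le(1+o(1))\cosh\theta_*\cdot2/(\pi\varepsilon)$.

(ii) For $\varepsilon=1/\Lambda_\infty$ and $k=p+ir$, the same case distinction gives $d(s)\ge(1-o(1))\pi\varepsilon/2$.
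\end{proof}

\section{Lower bounds for the wave problem}
In this section we show that the squared logarithm cannot be avoided. Throughout, we redefine $\eta$ and fix a real frequency $s_0$ by
\[
\eta=L^3/R,\qquad s_0=R/L^5 .
\]
In Theorems~\ref{thm:lower} and \ref{thm:space} there is nothing to prove if $M/m>L$, since $2c_*/\pi<1$. There we may therefore assume
\begin{equation}\label{eq:wlog}
M/m\le L,\qquad\text{and hence}\qquad1/L\le m\le1\le M\le L .
\end{equation}

\subsection{The symbol of a law on a finite horizon}
A law \eqref{eq:law} is only defined up to time $R$, so it first has to be assigned a symbol. For $f\in\dom A$ let $N_s(f)=\|(f,(s^2+A)f)\|$. Factoring $s^2+\lambda=(s+i\sqrt\lambda)(s-i\sqrt\lambda)$ shows that
\begin{equation}\label{eq:factor}
|s^2+\lambda|\ge\rho\max\{|s|,\sqrt\lambda\}\qquad(\lambda\ge0,\ \rho\ge0).
\end{equation}
The following lemma is proved in Appendix~\ref{app:symbol}.

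\begin{lemma}\label{lem:symbol}
Let $\F$ be a time-invariant pointwise law satisfying \eqref{eq:wlog}. There is an entire function $k:\mathbb C\to L^\infty(\Omega)$ which is real for real $s$, is constant in space if $\F$ is homogeneous, and obeys $\|k(s)\|_\infty\le C_\F(1+|s|)$ on $\re s\ge0$ for some constant $C_\F$. With $m_1=m(1-L^{-2})$ and $M_1=M(1+L^{-2})$, the following hold for $\re s\ge\eta$.
\begin{enumerate}[label=(\roman*)]
\item $m_1N_s(f)\le\|(s^2+A+k(s))f\|\le M_1N_s(f)$ for all $f\in\dom A$.
\item The mean $\bar k(s)=\int k(s)\phi^2/\int\phi^2$ satisfies $|\bar k(s)|\le M_1\big(1+\sqrt{C\eta|s|}\big)^2$.
\end{enumerate}
\end{lemma}

\subsection{Homogeneous laws}
The next theorem matches Theorem~\ref{thm:upper}(i), including the constant.

\begin{theorem}\label{thm:lower}
For the wave problem, every homogeneous time-invariant law satisfies
\[
\sqrt\kappa\ge\tfrac2\pi c_*L-C\sqrt L .
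\]
\end{theorem}
\begin{proof}
We write $m_2=m(1-CL^{-2})$ and $M_2=M(1+CL^{-2})$, enlarging $C$ finitely many times.

\emph{Step 1: a scalar inequality.} For $\re s\ge\eta$, $\lambda\ge0$ and $z=s^2+\lambda$ we have
\begin{equation}\label{eq:scalar}
m_2\jb z\le|z+k(s)|\le M_2\jb z .
\end{equation}
If $\lambda$ is an eigenvalue of $A$, this is Lemma~\ref{lem:symbol}(i). By \eqref{eq:gap} and \eqref{eq:factor}, any other $\lambda$ lies within $C|z|/(\eta R)=C|z|L^{-3}$ of an eigenvalue. The resulting error is at most $CML^{-3}\jb z\le CmL^{-2}\jb z$. We also note from Lemma~\ref{lem:symbol}(ii) that $|k(s)|\le CM$ if $\re s\ge\eta$ and $|s|\le1/\eta$.

\emph{Step 2: the real axis.} By \eqref{eq:scalar}, $s^2+k(s)$ avoids $(-\infty,0]$. Its principal square root $p(s)$ is thus holomorphic with positive real part on $\re s>\eta$, and $p(s)/s\to1$ as $s\to+\infty$. The Herglotz representation gives $\re p(s)\ge\re s-\eta$. In particular,
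\begin{equation}\label{eq:real}
k(s)\ge-2\eta s\qquad\text{for real }s\ge\eta .
\end{equation}

\emph{Step 3: the line $\re s=\eta$.} Let $L\le\omega\le R/L^6$ and $k(\eta+i\omega)=a+ib$. Define $\theta\ge0$ by $\cosh\theta=M_2$. We claim that
\begin{equation}\label{eq:line}
b\ge m_2\jb a,\qquad a\le\sinh\theta .
\end{equation}
On the segment $s=\rho+i\omega$, $\eta\le\rho\le\omega/2$, we have $\re(s^2+k)\le-\frac34\omega^2+CL<0$. By Step 2, $\im(s^2+k)$ cannot vanish there. It is positive at $\rho=\omega/2$, so $b+2\eta\omega>0$.

For $s=\eta+i\omega$, inequality \eqref{eq:scalar} applies to all $z=\zeta+2i\eta\omega$ with real $\zeta\ge\eta^2-\omega^2$. Here $2\eta\omega\le2L^{-3}$. The choice $\zeta=-a$ is admissible and gives the first part of \eqref{eq:line}. If $a>0$, the choice $\zeta=1/a$ gives $a+1/a\le M_2\jb{1/a}$. This means $\jb a\le M_2$, which is the second part.

\emph{Step 4: integration over the frequencies.} For $\log L\le\ell\le L-6\log L-\sqrt L$ and $0\le\varphi\le\pi/2$ define
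\[
g(\ell+i\varphi)=\frac1{\sqrt L}\int_0^{\sqrt L}k\big(\eta+e^{\ell+r+i\varphi}\big)\,\mathrm dr,\qquad
X(\ell)=\frac2\pi\int_0^{\pi/2}\re g(\ell+i\varphi)\,\mathrm d\varphi .
\]
The function $g$ is holomorphic, real for $\varphi=0$, and satisfies $|g'|\le CM/\sqrt L$. Hence $|X(\ell)-\re g(\ell+i\varphi)|\le\tau:=CM/\sqrt L$. By convexity, \eqref{eq:line} also holds for the real and imaginary parts of $g(\ell+i\pi/2)$, while \eqref{eq:real} gives $g(\ell)\ge-\tau$. Together with the Cauchy--Riemann equations, this shows
\[
-2\tau\le X\le\tau+\sinh\theta,\qquad
X'(\ell)=\tfrac2\pi\im g(\ell+i\pi/2)\ge\tfrac2\pi m_2\jb{(X-\tau)_+}.
\]
Separating variables, we obtain
\[
\frac2\pi m_2\big(L-C\sqrt L\big)\le\int_{-2\tau}^{\tau+\sinh\theta}\frac{\mathrm dX}{\jb{(X-\tau)_+}}=3\tau+\theta .
\]
After division by $M_2=\cosh\theta$, the right-hand side is at most $1/c_*+C/\sqrt L$. The claim follows.
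\end{proof}

\subsection{Space-dependent laws}
A law that varies in space can scatter waves between modes, and \eqref{eq:scalar} is no longer available. The proof below uses spatial decay instead. A small condition number forces the closed-loop resolvent to decay in space, and analyticity in $s$ accumulates this decay over all frequencies.

\begin{theorem}\label{thm:space}
For the wave problem, every time-invariant pointwise law satisfies
\[
\sqrt\kappa\ge\tfrac2\pi L-C\log L .
\]
\end{theorem}
\begin{proof}
For $\re s\ge0$ put $S=s+\eta$. By Lemma~\ref{lem:symbol}(i), the operator $S^2+A+k(S)$ and its adjoint are bounded below. Its inverse $E(s)$ is holomorphic and satisfies $N_S(E(s)g)\le\|g\|/m_1$. Define
\[
c=\Big(1-\frac1L\Big)\frac2\pi m_1,\qquad\gamma(s)=s+c\,\frac{\log(1+s)}{2s},\qquad
Q(s)=e^{\gamma(s)\xi_1}E(s)e^{-\gamma(s)\xi_1}.
\]
Recall that $e^{\gamma\xi_1}Ae^{-\gamma\xi_1}=A+2\gamma\partial_1-\gamma^2$.

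\emph{Step 1: the imaginary axis.} For $s=i\omega$, the imaginary part of $\gamma$ contributes only a unitary conjugation. The real part is $\gamma_1=c\arctan(\omega)/(2\omega)$, so $0\le\gamma_1\le1$ and $2\gamma_1\jb\omega\le\pi c/2$. Moreover,
\[
\|\nabla f\|^2\le\|(S^2+A)f\|\,\|f\|+\omega^2\|f\|^2\le(\omega^2+\tfrac12)N_S(f)^2 .
\]
Since $\partial_1$ is skew-symmetric on $H_0^1(\Omega)$, it follows that
\[
\|(2\gamma_1\partial_1-\gamma_1^2)f\|=\big(4\gamma_1^2\|\partial_1f\|^2+\gamma_1^4\|f\|^2\big)^{1/2}\le2\gamma_1\jb\omega N_S(f)\le(1-1/L)\,m_1N_S(f).
\]
A Neumann series gives $\|Q(i\omega)\|\le L/m_1\le2L^2$.

\emph{Step 2: the half-plane.} As $\Omega$ is bounded, $Q$ is of exponential type. It is also bounded on the positive real axis. Indeed, for $\gamma'=\gamma(s)-C_\F-1$ and large real $s$, the real part of $S^2+A+2\gamma'\partial_1-\gamma'^2+k(S)$ is at least one, and replacing $\gamma'$ by $\gamma(s)$ costs a factor independent of $s$. The Phragm\'en--Lindel\"of principle, applied first in the two quadrants and then in the half-plane, yields $\|Q(s_0)\|\le2L^2$.

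\emph{Step 3: a real frequency.} Now let $s=s_0$, $S=s_0+\eta$ and $\gamma=\gamma(s_0)$. Put
\[
h=\gamma^2-S^2=c\log(1+s_0)+O(L^{-2}).
\]
The self-adjoint operators $r^2+A+k(r)$ are invertible for all real $r\ge\eta$ and positive definite for large $r$. By continuity, the one at $r=S$ is positive definite. The maximum principle and interior regularity show that $w=Q(s_0)\phi^2$ is continuous and positive in $\Omega$. It solves
\[
-\Delta w+2\gamma\partial_1w+(k(S)-h)w=\phi^2 .
\]
Test this equation with $\phi^2/w$. Use Picone's inequality $\nabla w\cdot\nabla(\phi^2/w)\le|\nabla\phi|^2$ and integrate the drift term by parts. Since $\gamma|\nabla\phi|\le CL^{-5}$, we get
\[
\int\frac{\phi^4}w\le\int(k(S)-h)\phi^2+\int|\nabla\phi|^2+CL^{-5}\int\phi\,|\log w| .
\]
On $\operatorname{supp}\phi$ we have $\phi|\log w|\le\phi w+\phi^4/w+2$; for $w<1$, write $1/w=(\phi^3/w)\phi^{-3}$ to see this. Further, $\int\phi w\le2L^2\|\phi\|^2$ by Step 2, and $|\operatorname{supp}\phi|\le C\|\phi\|^2$. Absorbing the term $\phi^4/w$ and using Lemma~\ref{lem:symbol}(ii), we arrive at
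\[
h\le\bar k(S)+CL^{-3}\le M(1+C/L).
\]
As $c\log(1+s_0)=\frac2\pi m(L-O(\log L))$, this is the claim.
\end{proof}

\subsection{Time-varying laws}
A \emph{homogeneous time-varying law} is a bounded real operator $\F$ on $L^2(0,T)$, applied at each point of $\Omega$, which is causal: $(\F y)|_{(0,t)}$ depends only on $y|_{(0,t)}$. For this class we obtain a sharp trade-off between the two quantities that enter the analysis of \cite{PSSS}. The remaining statements use the original units, and the proof of the theorem is given in Appendix~\ref{app:time}.

\begin{theorem}\label{thm:time}
For the wave problem, take the infimum over all homogeneous time-varying laws with $\|\F\|\le\delta$. Then
\[
\inf\sigma\sim\frac2{\pi\delta}\log\big(T\sqrt\delta\big)\qquad(\delta\to\infty).
\]
\end{theorem}

For $\|\F\|\le\delta$, the estimate of \cite[Proposition 3.3]{PSSS} reads
\begin{equation}\label{eq:PSSS}
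\kappa\le(1+\alpha\delta^2)\big(\sigma^2/\alpha+(1+\delta\sigma)^2\big).
\end{equation}

\begin{corollary}\label{cor}
Consider the wave problem and homogeneous time-varying laws, and let $\alpha\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\|\F\|\le K\alpha^{-1/2}$ with fixed $K$, then $\kappa\ge(4/(\pi K)^2-o(1))L^2$.
\item Without any restriction on the gain, the infimum of the right-hand side of \eqref{eq:PSSS} is $(16/\pi^2+o(1))L^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Since $M\ge1$, we have $\kappa\ge\sigma^2/\alpha$, and Theorem~\ref{thm:time} applies.

(ii) The right-hand side is at least $4\delta_1^2\sigma^2$, where $\delta_1=(1+\alpha\delta^2)/(2\sqrt\alpha)\ge\max\{\delta,1/(2\sqrt\alpha)\}$. Apply Theorem~\ref{thm:time} with $\delta_1$. The law of Theorem~\ref{thm:upper}(ii) attains the resulting bound asymptotically.
\end{proof}

Our lower bounds do not cover laws that vary in both space and time. They also leave open the growth of the optimal $\kappa$ as $T\to\infty$ for fixed $\Omega$ and $\alpha$, where Theorem~\ref{thm:explicit} gives $O(\log^2T)$.

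\begin{thebibliography}{99}
\bibitem{BSZ} A. Beigl, J. Sogn and W. Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 1590--1615.
\bibitem{Biot} M. A. Biot. Linear thermodynamics and the mechanics of solids. In \emph{Proc. Third U.S. National Congress of Applied Mechanics}, ASME, 1958, 1--18.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\bibitem{Crandall} S. H. Crandall. The role of damping in vibration theory. \emph{J. Sound Vib.} 11 (1970), 3--18.
\bibitem{HDS} S. Hon, J. Dong and S. Serra-Capizzano. A preconditioned MINRES method for optimal control of wave equations and its asymptotic spectral distribution theory. arXiv:2307.12850, 2023.
\bibitem{LAK} H.-P. Liu, D. L. Anderson and H. Kanamori. Velocity dispersion due to anelasticity; implications for seismology and mantle composition. \emph{Geophys. J. R. Astr. Soc.} 47 (1976), 41--58.
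\bibitem{LP} J. Liu and J. W. Pearson. Parameter-robust preconditioning for the optimal control of the wave equation. \emph{Numer. Algorithms} 83 (2020), 1171--1203.
\bibitem{PW} J. W. Pearson and A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. \emph{Numer. Linear Algebra Appl.} 19 (2012), 816--829.
\bibitem{PL} I. R. Petersen and A. Lanzon. Feedback control of negative-imaginary systems. \emph{IEEE Control Syst. Mag.} 30(5) (2010), 54--72.
\bibitem{PSSS} T. Preuster, A. Schiela, M. Schaller and M. Stoll. Stabilize-then-optimize: Feedback transformations as preconditioners in optimal control. arXiv preprint, July 2026.
\bibitem{WL} S.-L. Wu and J. Liu. A parallel-in-time block-circulant preconditioner for optimal control of wave equations. \emph{SIAM J. Sci. Comput.} 42 (2020), A1510--A1540.
\end{thebibliography}

\appendix
\section{Supplementary proofs}
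\subsection{Proof of Lemma~\ref{lem:symbol}}\label{app:symbol}
Write $\hat g=\int_0^Re^{-st}g(t)\,\mathrm dt$ and define
\[
k(s)(\xi)=\int_{[0,R]}e^{-s\tau}\int_0^{R-\tau}(s\psi_R+\psi_R')(t)\,\mathrm dt\,\mu_\xi(\mathrm d\tau).
\]
The qualitative properties of $k$ are evident from this formula.

(i) Consider the trajectory with $y=\psi_Re_sf$. Its input is
\[
u=e_s\big(\psi_R(s^2+A)f+(2s\psi_R'+\psi_R'')f\big),
\]
and therefore
\[
\hat y=f,\qquad\hat u=(s^2+A)f,\qquad\hat v=(s^2+A+k(s))f .
\]
By \eqref{eq:factor}, $(|s|/R+R^{-2})\|f\|\le2\|(s^2+A)f\|$. Since $\psi_R$ is supported in $(0,R/2)$, it follows that
\begin{equation}\label{eq:small}
\|(y,u)\|\le CR^{-1}e^{-\rho R/2}\|e_s\|_{L^2(0,R)}N_s(f).
\end{equation}
Let $J$ denote causal convolution with $e_s$. As the state equation and the law are time-invariant, $(Jy,Ju,Jv)$ is again a trajectory. For every $g$,
\[
(Jg)(t)=e^{st}\hat g-\int_t^Re^{s(t-\tau)}g(\tau)\,\mathrm d\tau,
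\]
and the last term has norm at most $\|g\|/\rho$. Insert this into \eqref{eq:mM} for the new trajectory, and use $\|v\|\le M\|(y,u)\|$ and \eqref{eq:small}. After division by $\|e_s\|$ we find
\[
(m-CMe^{-\rho R/2})N_s(f)\le\|\hat v\|\le(M+CMe^{-\rho R/2})N_s(f).
\]
Since $\rho R\ge L^3$ and $M\le Lm$, this proves (i).

(ii) Let $s=\eta+i\omega$ and $f=\phi e^{i\omega\xi_1}$. By \eqref{eq:gap}, $\|(s^2+A)f\|\le C\eta|s|\,\|f\|$. Hence (i) gives
\[
|\bar k(s)|\le\frac{\|k(s)f\|}{\|f\|}\le M_1(1+C\eta|s|)\le M_1\big|1+\sqrt{C\eta s}\big|^2 .
\]
The function $\bar k(s)/(1+\sqrt{C\eta s})^2$ is bounded and holomorphic on $\re s\ge\eta$. By the Phragm\'en--Lindel\"of principle its modulus is at most $M_1$ there. \qed

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}
The statement does not involve $\alpha$. We may thus choose $\alpha=\delta^{-2}$, so that $R=T\sqrt\delta$ and $\|\F\|\le1$ in scaled units. The upper bound is Theorem~\ref{thm:upper}(ii).

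For the lower bound, define $c$ by $c\log(1+s_0)=1+\eta(2s_0+\eta)$, so that $1/c=L-O(\log L)$. Suppose that
\[
\sigma\le\Big(1-\frac1L\Big)\frac2{\pi c}.
\]
We show that this is impossible for large $R$.

Let $P(\lambda)=(\partial_t^2+\lambda+\F)^{-1}$ on $L^2(0,R)$, with zero initial data. It is causal and entire in $\lambda$, and $\|P(\lambda)\|\le\sigma$ at the eigenvalues of $A$. A norm bound for a causal operator holds on every interval $(0,t)$, and hence with any decreasing weight. So for $\re S\ge0$ the conjugation $\F_S=e_{-S}\F e_S$ does not increase the norm, and the same holds for $P(\lambda)$. On the half-disc $\re s\ge0$, $|s|\le4/\eta$, put $S=s+\eta$ and
\[
Q(s)=e_{-S}\,P\big(-s^2-c\log(1+s)\big)\,e_S .
\]
Then
\[
Q(s)^{-1}=(\partial_t+\eta)(\partial_t+2s+\eta)-c\log(1+s)+\F_S .
\]

\emph{An upper bound for $Q(s_0)$.} On the arc $|s|=4/\eta$, the Fourier symbol of the first summand has modulus at least $\eta|s|=4$, and $|c\log(1+s)|\le2$. Thus $\|Q(s)\|\le1$ there. On the diameter, $\lambda=\omega^2-c\log(1+i\omega)$ has real part in $[0,\omega^2]$. By \eqref{eq:gap}, it lies within $\pi c/2+CL^{-3}$ of an eigenvalue. This distance times $\sigma$ is at most $1-1/(2L)$, so a Neumann series gives $\|Q(i\omega)\|\le2L\sigma\le2L^2$. By the maximum principle,
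\begin{equation}\label{eq:Qbound}
\|Q(s_0)\|\le2L^2 .
\end{equation}

\emph{A lower bound for $Q(s_0)$.} Let $S=s_0+\eta$. By the choice of $c$,
\[
Q(s_0)^{-1}=\partial_t^2+2S\partial_t+\F_S-1 .
\]
Let $g$ be equal to $Q(s_0)^{-1}t^2$ on $(0,S)$ and to zero afterwards, and put $y=Q(s_0)g$. By causality, $y(t)=t^2$ on $(0,S)$. Since $\|\F_S-1\|\le2$,
\[
\|g\|^2\le CS^5,\qquad\int_0^Sgy\ge S^5-2\int_0^St^4\,\mathrm dt=\tfrac35S^5 .
\]
For $t\ge S$, integration by parts and $\int_0^t(\F_Sy-y)\,y\le0$ give
\[
\tfrac35S^5\le\int_0^tgy\le y(t)\dot y(t)+Sy(t)^2 .
\]
As $y(S)^2=S^4$, this differential inequality implies $y^2\ge\frac35S^4$ on $(S,R)$. Hence
\[
\|Q(s_0)\|^2\ge\frac{R-S}{CS}\ge\frac{L^5}C ,
\]
which contradicts \eqref{eq:Qbound} for large $R$. \qed

\end{document}
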